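\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\allowdisplaybreaks

\title{The Price of Equilibria in Offline Multi-Agent RL:\\ Interaction Rank Is Necessary and Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low interaction rank is known to make offline multi-agent reinforcement learning tractable when the agents act independently in the data. We show that it is also necessary, and we determine what it costs. For any class of $N$-agent games that is closed under random matching, $\mathrm{poly}(N,1/\eps)$ samples of such data suffice for an $\eps$-equilibrium if and only if the class has finite interaction rank $K$. For $K\ge2$, Nash, correlated and coarse correlated equilibria have the same minimax rate. It is $\widetilde\Theta(N^{K-1}/\eps^2)$ if the agents explore independently, $\widetilde\Theta(N^{2K-2}/\eps^2)$ if their actions are correlated, and $\exp(\widetilde\Theta(\sqrt N))/\eps^2$ if they react to one another. With independent exploration, finding a Nash equilibrium is thus cheaper than learning the game by a factor of nearly $N$. The upper bounds extend to Markov games with coupled transitions.
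\end{abstract}

\section{Introduction}

Offline multi-agent reinforcement learning (MARL) asks for an equilibrium of an unknown game, given only a log of past play. The difficulty is coverage. Even if each of $N$ agents tries each of its actions regularly, a log of reasonable size contains an exponentially small fraction of the joint actions. The general guarantees of \citet{cui} and \citet{zhang} therefore involve coverage coefficients that can be exponential in $N$.

\citet{zhan} found a way around this. They say that a reward has \emph{interaction rank} (IR) $K$ if it is a sum of terms, each involving its owner and at most $K-1$ other agents. For fixed $K$, they learn a coarse correlated equilibrium from polynomially many samples. Their analysis needs the agents to be independent in the data and to have decoupled transitions, and it has no matching lower bound. They propose more general dynamics and other structural assumptions as future work. We address the question behind both proposals:
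\begin{center}
\textit{Exactly which games can be solved offline, from which data, and at what cost?}
\end{center}

We answer it for every class of games that is closed under \emph{random matching}: whenever the class allows an interaction, it allows the same interaction with partners drawn at random. Our main result, Theorem~\ref{thm:main}, says that the rate for such a class depends on its interaction rank and on nothing else. If the rank is infinite, there is no polynomial bound. If it is finite, the minimax rates are those in Table~\ref{tab}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
 & \textbf{Exploration} & \textbf{Equilibrium} & \textbf{Sample complexity}\\
\midrule
\citet{zhan} & independent & CCE & $\widetilde O(N^{3K-3}/\eps^{3K-1})$\\
\midrule
This work & independent & NE, CE, CCE & $\widetilde\Theta(N^{K-1}/\eps^2)$\\
This work & correlated & NE, CE, CCE & $\widetilde\Theta(N^{2K-2}/\eps^2)$\\
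This work & sequential & NE, CE, CCE & $\exp(\widetilde\Theta(\sqrt N))/\eps^2$\\
\bottomrule
\end{tabular}
\caption{One-step games with fixed rank $K\ge2$, action set and single-agent coverage. The first row substitutes the regression error $\widetilde O(N^{K-1}/M)$ from $M$ samples into Theorem 2 of \citet{zhan}.}
\label{tab}
\end{table}

Two of the upper bounds need particular work. The first concerns agents who react to one another. They can cancel each other's exploration, which rules out polynomial rates even for pairwise interactions. We prove a distribution shift inequality showing that the damage stops at $\exp(\widetilde O(\sqrt N))$ for every fixed rank (Section~\ref{sec:shift}). The second concerns Nash equilibria. Estimating a reward uniformly well takes $\Omega(N^K/\eps^2)$ samples, so an optimal algorithm has to find an equilibrium of a game that it cannot learn (Section~\ref{sec:onestep}). Section~\ref{sec:mg} extends the upper bounds to Markov games whose state is driven by all the agents.

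\section{Preliminaries}

\paragraph{Games and equilibria.} There are $N\ge2$ agents with a common action set $\Ac$ of size $A\ge2$. A one-step game is given by mean rewards $r_i:\Ac^N\to[0,1]$. A distribution $\pi$ on $\Ac^N$ is an $\eps$-correlated equilibrium (CE) if
\[
\E_{a\sim\pi}\big[r_i(\varphi(a_i),a_{-i})-r_i(a)\big]\le\eps\qquad\text{for all } i \text{ and all }\varphi:\Ac\to\Ac .
\]
It is an $\eps$-coarse correlated equilibrium (CCE) if this holds for all constant $\varphi$. It is an $\eps$-Nash equilibrium (NE) if it is a product distribution and an $\eps$-CCE. The least valid $\eps$ is the \emph{gap}. Every $\eps$-NE is an $\eps$-CE, and every $\eps$-CE is an $\eps$-CCE.

\paragraph{Interaction rank.} A function on a product set has \emph{degree} at most $d$ if it is a sum of functions of at most $d$ coordinates each. For points $x,y$ and a set $U$ of coordinates, define
\begin{equation}\label{eq:mobius}
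\partial_Uf(x,y):=\sum_{T\subseteq U}(-1)^{|U\setminus T|}f(y_T,x_{-T}),\qquad\text{so that}\qquad f(y)=\sum_U\partial_Uf(x,y).
\end{equation}
Thus $f$ has degree at most $d$ if and only if $\partial_Uf\equiv0$ whenever $|U|>d$. Let $\Rc_i$ be the linear space of all $f:\Ac^N\to\R$ such that $f(a_i,\cdot)$ has degree at most $K-1$ for every $a_i$. Following \citet{zhan}, a game is \emph{$K$-IR} if $r_i\in\Rc_i$ for all $i$.

\paragraph{Offline dataset.} The learner sees $M$ i.i.d.\ samples. Each consists of a joint action drawn from a behavior distribution $\nu$ and one reward in $[0,1]$ per agent. Given the joint action $a$, the rewards are independent with means $r_i(a)$. We consider three meanings of the statement that every agent explores.

\begin{definition}[Exploration]\label{def:explore}
Let $C\ge A$. A distribution $\nu$ of full support has
\begin{itemize}
\item \emph{independent exploration} if $\nu=\prod_j\nu_j$ and $\nu_j(a_j)\ge1/C$ for all $j$ and $a_j$;
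\item \emph{correlated exploration} if $\nu(a_j\mid a_{-j})\ge1/C$ for all $j$ and $a$;
\item \emph{sequential exploration} if $\nu(a_j\mid a_1,\dots,a_{j-1})\ge1/C$ for all $j$ and $a$.
\end{itemize}
\end{definition}

Each condition implies the next. The first is the single-agent all-policy concentrability of \citet{zhan}. The second is preserved under mixtures, so it covers pooled logs and unrecorded common signals. The third describes agents who see the earlier moves, respond as they like, and occasionally act at random. It is the source model of \citet{sv}.

We write $\lesssim$ for inequality up to an absolute constant. Tildes hide polylogarithmic factors.

\section{Exploration Determines the Cost of Distribution Shift}\label{sec:shift}

The following coefficient measures how much a low-IR error can grow when we leave the data:
\[
\Gamma_K(\nu):=\max_i\ \sup_{0\ne f\in\Rc_i}\ \frac{\|f\|_\infty^2}{\E_\nu[f^2]} .
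\]

\begin{theorem}\label{thm:shift}
Let $k=\lceil\sqrt N\rceil$.
\begin{enumerate}
\item[(a)] Under independent exploration, $\Gamma_K(\nu)\le C^KN^{K-1}$.
\item[(b)] Under correlated exploration, $\Gamma_K(\nu)\le C^K(2N)^{2K-2}$.
\item[(c)] Under sequential exploration, $\log\Gamma_K(\nu)\le k\,(2\log_2k+6)^K\log(16C)$.
\end{enumerate}
\end{theorem}

The theorem can be applied separately at each context to the error of any $K$-IR regressor. It therefore also holds with general function classes and arbitrary context spaces.

\paragraph{Relation to earlier inequalities.} Part (a) is a standard orthogonal expansion, the same one that underlies the estimators of \citet{swaminathan} and \citet{cortez}. Part (b) uses the anchored decomposition~\eqref{eq:mobius} \citep{kuo}. It shows that the bound which \citet{zhan} prove for product data holds for correlated data, where its power of $N$ turns out to be sharp. \citet{kalavasis} give other transfer inequalities for polynomials, under log-concavity or small influences. We know of no earlier bound like (c).

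\paragraph{Why $\sqrt N$ appears.} Take $f(a)=\sum_j(1-\eta)^ja_j$ with $a_j=\pm1$, and let each agent lean against the running sum. The sum escapes their control with probability about $e^{-c/\eta}$, and otherwise it ends near $e^{-\eta N}$. These balance at $\eta=N^{-1/2}$. Part (c) says that no polynomial of fixed degree can be hidden much better. To prove it, we show that overriding $\widetilde O(\sqrt N)$ of the agents, chosen online, keeps $|f|$ large whatever the others do. Exploration performs these overrides by chance with probability $\exp(-\widetilde O(\sqrt N))$.

\section{Minimax Rates in One-Step Games}\label{sec:onestep}

\paragraph{Two benchmarks.} Least squares evaluates one \emph{fixed} policy from $\widetilde O(\Gamma_K(\nu)/\eps^2)$ samples. An equilibrium of the fitted game depends on the data, however, and the usual remedy is to make the estimate accurate at every joint action. Part (b) below shows that this costs another factor of $N$.

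\begin{proposition}\label{prop:bench}
Let $A=2$, $K\ge2$ and $\eps\le1/(20K)$, and let $N$ be large in terms of $K$. Consider algorithms that succeed with probability $3/4$ on every $K$-IR game.
\begin{enumerate}
\item[(a)] For each $C\ge2$ there is a $\nu$ with independent exploration under which finding an $\eps$-CCE requires $M=\Omega_K(C^KN^{K-1}/\eps^2)$.
\item[(b)] For uniform $\nu$, finding $\widehat r_1$ with $\|\widehat r_1-r_1\|_\infty\le\eps$ requires $M=\Omega_K(N^K/\eps^2)$.
\end{enumerate}
\end{proposition}

We will match (a), even for Nash equilibria. Our algorithm keeps a surrogate game, solves it, and repairs the surrogate only where the proposed solution shows it to be wrong.

\paragraph{Algorithm: the critic.} Split the samples into $L=\lceil\log_3(M+1)\rceil$ batches $B_1,\dots,B_L$ of size $m=\lfloor M/L\rfloor$. A critic is attached to outcomes $o_k$ in a finite set $\Oc$, one per sample. A \emph{query} is an array $u=(u_k)$ of functions $u_k:\Oc\to\R$. With $p=2+2\log|\Oc|$, put
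\[
Y_\ell(u)=\sum_{k\in B_\ell}u_k(o_k),\qquad \Psi_\ell(u)=\frac12\sum_{k\in B_\ell}\|u_k\|_p^2,\qquad\Phi_\ell=\Psi_{\ell-1}+\Psi_\ell,
\]
where $Y_0=\Psi_0=0$. The state of the critic consists of arrays $c^1,\dots,c^L$, initially zero. Its prediction is the linear functional
\[
\widehat Y(u)=\sum_{\ell=1}^L\langle\nabla\Phi_\ell(c^\ell),u\rangle .
\]
Given parameters $\omega,q,\delta'$, set $\kappa=6p\omega^2$, $\lambda=\log(8qL/\delta')$ and $\tau=4\sqrt{\kappa\lambda}$. To \emph{check} a query $u$, the critic does the following at each level $\ell$. As long as the residual $e=Y_\ell(u)-Y_{\ell-1}(u)-\langle\nabla\Phi_\ell(c^\ell),u\rangle$ has $|e|>\tau$, it makes the \emph{update}
\begin{equation}\label{eq:update}
c^\ell\leftarrow c^\ell+\mathrm{sign}(e)\,(\tau/\kappa)\,u .
\end{equation}

Let $\theta_\ell(u)=\sum_{k\in B_\ell}\sum_o\Pr(o_k=o)\,u_k(o)$. We call $u$ \emph{admissible} if $\theta_\ell(u)$ is the same number $\theta(u)$ for all $\ell$, and $\sum_{k\in B_\ell}\|u_k\|_\infty^2\le\omega^2$ for all $\ell$.

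\begin{lemma}\label{lem:critic}
Let the outcomes be independent. Suppose that at most $q$ admissible queries are checked, each a function of the earlier states of the critic and of randomness independent of the outcomes. Then there are at most $M$ updates. With probability at least $1-\delta'$, every query $u$ satisfies $|\widehat Y(u)-\theta(u)|\le(L+1)\tau$ immediately after it is checked.
\end{lemma}

The critic is built from tools of adaptive data analysis. Updating only on mistakes follows \citet{hr}, the description-length analysis follows \citet{dwork}, and~\eqref{eq:update} is the $p$-norm perceptron \citep{gentile}. It does not promise accuracy on the pooled sample, a requirement that is known to be costly \citep{lyu}.

\paragraph{Algorithm: the actors.} Let $\Gamma\ge\Gamma_K(\nu)$ be known, for instance from Theorem~\ref{thm:shift}. Agent $i$ replaces each of its logged rewards by an independent Bernoulli bit with that mean, and attaches a critic to these bits. Let the vector $\phi_i(a)$ list a basis of $\Rc_i$ made of products of indicators. Write $a^k$ for the $k$th logged joint action and $\widehat\Sigma_{i,\ell}=\frac1m\sum_{k\in B_\ell}\phi_i(a^k)\phi_i(a^k)^\top$. A distribution $\mu$ on $\Ac^N$ has the least squares weights
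\begin{equation}\label{eq:weights}
w_{i,k}(\mu)=\tfrac1m\,\E_\mu[\phi_i]^\top\widehat\Sigma_{i,\ell}^{-1}\phi_i(a^k),\qquad k\in B_\ell .
\end{equation}
The query of the pair $(i,\mu)$ is $u_k(o)=w_{i,k}(\mu)\,o$, and $\hQ_i(\mu)$ denotes its prediction. This is linear in $\E_\mu[\phi_i]$, so the $\hQ_i$ are the payoffs of an explicit $K$-IR \emph{surrogate game}. We use $\omega^2=2\Gamma/m$, $q=3N^2AM$ and $\delta'=\delta/(2N+2)$. If a matrix is singular or a query exceeds the norm bound, the algorithm stops with an arbitrary output.

\begin{algorithm}[ht]
\caption{Solve and Check}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Nash version}
\Repeat
\State Compute an $M^{-1/2}$-NE $\pi$ of the surrogate game.
\State Check $(i,\,b\times\pi_{-i})$ for every agent $i$ and action $b$.
\Until{these checks cause no update}
\State \Return $\pi$.
\Statex \textbf{Correlated version}
\For{$t=1,\dots,M$}
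\State Each agent $i$ obtains $\pi_i^t$ from its own no-swap-regret learner.
\State For each $b$, it checks $(i,\,b\times\pi^t_{-i})$ and gives the learner $\hQ_i(b\times\pi_{-i}^t)$, clipped to the payoff range.
\EndFor
\State \Return the uniform mixture of the products $\prod_i\pi_i^t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical analysis.} Up to logarithms, an equilibrium costs no more than evaluating one policy.

\begin{theorem}\label{thm:upper}
In a $K$-IR game, let $\Gamma\ge\Gamma_K(\nu)$ and $\iota=\log(NAM/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an NE (respectively a CE) with gap $\lesssim\sqrt{\Gamma\iota^4/M}$.
\end{theorem}

The algorithm does not need to know $\nu$. The correlated version takes polynomially many arithmetic operations. It is decentralized in that each agent uses only the logged actions, its own rewards and the others' current policies. The Nash version also makes at most $3NM$ calls to a Nash solver. Such calls are to be expected, since computing an NE is PPAD-hard even in a known game \citep{dgp}.

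\paragraph{Interaction rank is necessary.} We now ask whether another assumption could do the same job. We model an assumption as a nonempty family $\Fc=(\Fc_n)_{n\ge1}$, where $\Fc_n$ is a set of functions $\Ac^n\to[0,1]$. These are the ways in which $n$ other agents may affect a reward. An \emph{$\Fc$-game} is a game with $r_i(a_i,\cdot)\in\Fc_{N-1}$ for all $i$ and $a_i$. The \emph{rank} of $\Fc$ is one plus the supremum of the degrees of its members.

\begin{definition}[Random Matching]
$\Fc$ is \emph{closed under random matching} if for every $f\in\Fc_n$, every distribution over injections $\psi:[n]\to[W]$ and all $\alpha,\beta\in[0,1]$, the function
\[
y\mapsto\alpha\,\E_\psi\big[f(y_{\psi(1)},\dots,y_{\psi(n)})\big]+(1-\alpha)\beta
\]
belongs to $\Fc_W$.
\end{definition}

In words, the agent meets random partners with probability $\alpha$ and otherwise receives an outside option. Examples are the functions of bounded degree, the monotone functions, the submodular functions, and the family generated by any single interaction $f$. So is every convex family that contains the constants and allows agents to be renamed or added. Some closure property is needed for a converse: parities have unbounded degree, but uniform data identifies one from $O(N)$ samples.

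Fix an equilibrium notion and an exploration condition. Let $M^\star(N,\eps)$ be the least $M$ for which some algorithm finds an $\eps$-equilibrium with probability $3/4$, in every $N$-agent $\Fc$-game and under every $\nu$ satisfying the condition.

\begin{theorem}[Main Result]\label{thm:main}
Let $\Fc$ be closed under random matching, let $K$ be its rank, and fix $C>A$. The following holds for each of NE, CE and CCE.
\begin{enumerate}
\item[(a)] If $K=\infty$, then $M^\star$ is not bounded by any polynomial in $N$ and $1/\eps$, even under independent exploration.
\item[(b)] If $2\le K<\infty$, then for all small enough $\eps$ and large enough $N$,
\[
M^\star(N,\eps)=\begin{cases}
\widetilde\Theta\big(N^{K-1}/\eps^2\big)&\text{under independent exploration,}\\[2pt]
\widetilde\Theta\big(N^{2K-2}/\eps^2\big)&\text{under correlated exploration,}\\[2pt]
\exp\big(\widetilde\Theta(\sqrt N)\big)\cdot\widetilde\Theta(1/\eps^2)&\text{under sequential exploration.}
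\end{cases}
\]
\item[(c)] If $K=1$, then $M^\star=\widetilde O(1/\eps^2)$ under all three conditions.
\end{enumerate}
Constants and thresholds depend only on $\Fc$ and $C$. The lower bounds hold even if $\nu$ is known.
\end{theorem}

Within such families, extra structure such as monotonicity cannot lower the exponent unless it lowers the rank.

\paragraph{Proof highlights.} For the upper bound, level $\ell\ge2$ of the critic learns $Y_\ell-Y_{\ell-1}$, which is pure noise. It can be forced to update only by queries that are correlated with this noise, and the noise leaks only through updates at levels $\ell-1$, $\ell$ and $\ell+1$. This gives $4n_\ell\le n_{\ell-1}+n_{\ell+1}$ for the numbers of updates. They therefore decay geometrically, and the last batch never influences the run. It certifies the final equilibrium as if it were fresh data.

For the lower bound, take any member of $\Fc$ with a nonzero difference of order $d$. Two random matchings of it differ by a $d$-linear form in the discrepancies between $d$ pairs of groups of agents. In the data, each discrepancy can be made as small as $N^{-1/2}$, $N^{-1}$ or $e^{-c\sqrt N}$, according to the exploration condition. Dominant strategies make every discrepancy of constant size at equilibrium.

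\section{Markov Games with Coupled Transitions}\label{sec:mg}

\paragraph{Model.} All agents observe a state in a set $\Sc$ of size $S$. At step $h\in[H]$ they receive rewards in $[0,1]$ with means $r_{i,h}(s,a)$, and the state moves according to $P_h(\cdot\mid s,a)$. The gap is the largest gain in expected return from a unilateral deviation, which may depend on the whole history. For CE it may also depend on the agent's current recommendation.

\paragraph{Offline dataset.} For each $h$ we have an independent dataset of $M$ i.i.d.\ samples, with $s\sim\sigma_h$ and $a\sim\nu_h(\cdot\mid s)$. Given $(s,a)$, the $N$ rewards and the next state are independent.

\subsection{Algorithmic Framework}

We use backward induction with one stage game per state, as \citet{li} do with a simulator. Put $\hV_{i,H+1}=0$. At $(h,s)$ the stage payoffs are
\[
Q_i(a)=r_{i,h}(s,a)+\sum_{s'}P_h(s'\mid s,a)\,\hV_{i,h+1}(s') .
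\]
We run Algorithm~\ref{alg} on the samples at $(h,s)$, with confidence parameter $\delta/(2SH)$. The next state is noise that all agents share, so it gets one extra, shared critic with $\Oc=\Sc$. Checking $(i,\mu)$ now also checks the query $u_k(s')=w_{i,k}(\mu)\hV_{i,h+1}(s')/H$ with this critic, and $H$ times its prediction is added to $\hQ_i(\mu)$.

The estimated value is $\hQ_i(\pi)$ in the Nash version. In the correlated version it is the average payoff collected by agent $i$'s learner. Clipping it to $[0,H-h+1]$ gives $\hV_{i,h}(s)$.

\subsection{Theoretical Analysis}

\begin{assumption}\label{ass:rank}
For all $i,h,s,s'$, we have $r_{i,h}(s,\cdot)\in\Rc_i$, and $P_h(s'\mid s,\cdot)$ has degree at most $K-1$.
\end{assumption}

Every agent may thus influence the transition. A restriction on $P_h$ is unavoidable, because any reward $f(a)$ can be simulated by moving to a rewarding state with probability $f(a)$.

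\begin{assumption}\label{ass:cover}
For all $h$ and $s$, we have $\Gamma_K(\nu_h(\cdot\mid s))\le\Gamma$, and $\Pr(s_h=s)\le C_{\mathsf S}\,\sigma_h(s)$ under every joint policy.
\end{assumption}

\begin{theorem}\label{thm:mg}
Let Assumptions~\ref{ass:rank} and~\ref{ass:cover} hold, and let $\iota=\log(NASHM/\delta)$. With probability at least $1-\delta$, the procedure returns a Markov NE (respectively a Markov CE) with gap
\[
\lesssim H^2\sqrt{SC_{\mathsf S}\Gamma\iota^5/M}.
\]
\end{theorem}

Under independent exploration, $\widetilde O(H^4SC_{\mathsf S}C^KN^{K-1}/\eps^2)$ samples per step therefore suffice. One-step games are a special case, so for fixed $K$ the dependence on $N$, $C$ and $\eps$ is optimal. The correlated version runs in polynomial time.

\paragraph{Decoupled local states.} The method also covers the model of \citet{zhan}, whose joint state space is exponentially large. Agent $j$ has a local state $s_j\in\Sc$, with a fixed initial value. Its transition depends only on $z_j=(s_j,a_j)$, and its policies and deviations depend only on $s_j$. Assume that each $r_{i,h}(z_i,\cdot)$ has degree at most $K-1$ in the other pairs $z_j$. At step $h$ the logged $z$ has law $\nu_h$, and the rewards and next states are independent given $z$.

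\begin{theorem}\label{thm:dec}
Suppose that each $\nu_h$ satisfies one of the conditions of Definition~\ref{def:explore} and has $\Gamma_K(\nu_h)\le\Gamma$, both with $\Sc\times\Ac$ in place of $\Ac$. With probability at least $1-\delta$, one can find an NE in local policies with gap
\[
\lesssim H\sqrt{\Gamma\iota^4/M}+K^2H^2\sqrt{CS\iota/M},
\]
where $\iota$ is as in Theorem~\ref{thm:mg}.
\end{theorem}

\paragraph{Comparison with existing works.} For decoupled games and product data, \citet{zhan} obtain a CCE from a number of samples that scales as $N^{2K-2}\log|\Rc|/\eps^{3K+2}$, where $\Rc$ is the reward class. In the tabular case with full single-agent coverage, Theorem~\ref{thm:dec} gives an NE at the rate $N^{K-1}/\eps^2$. The Nash guarantees of \citet{cui} and \citet{zhang} multiply a coverage coefficient by the log-size of a strategy or function class. Theorem~\ref{thm:upper} has no such factor. \citet{wang} select the rank with held-out data and certify a finite list of candidates fixed in advance, whereas our candidates are produced adaptively. The first three of these works also handle partial coverage, and \citet{zhan} and \citet{zhang} allow general function classes. Our equilibrium guarantees do neither.

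\section{Conclusions}

Among classes of games closed under random matching, finite interaction rank is exactly the condition for polynomial offline learning under independent or correlated exploration. The rank fixes the exponent for all three equilibrium notions. Correlation in the log doubles this exponent, and agents who react to one another push the cost to $\exp(\widetilde\Theta(\sqrt N))$. We leave open the logarithms in that last exponent, the best dependence on $H$ and $S$, and the Nash rate when reward noise is arbitrarily correlated across agents. Coupled transitions among local states also remain open.

\appendix

\section{Proofs in Section~\ref{sec:shift}}

\subsection{Proof of Theorem~\ref{thm:shift}(a) and (b)}

Fix $f\in\Rc_i$ and $y\in\Ac^N$. Let $g=f(y_i,\cdot)$, which has degree at most $K-1$. We use the bound $\sum_{l<K}\binom{N-1}{l}t^l\le(1+(N-1)t)^{K-1}$ for $t\ge0$.

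(a) For each $j$, complete the constant function $1$ to an orthonormal basis of $L^2(\nu_j)$. At $y_j$, the squares of the nonconstant basis functions sum to $1/\nu_j(y_j)-1\le C-1$. Products of these functions over at most $K-1$ agents $j\ne i$ form an orthonormal basis of the functions of degree at most $K-1$. By Cauchy--Schwarz,
\[
f(y)^2\le\E_\nu[g^2]\sum_{l<K}\binom{N-1}{l}(C-1)^l\le(NC)^{K-1}\,\E_\nu[g^2].
\]
Finally, $\E_\nu[g^2]\le C\,\E_\nu[f^2]$.

(b) For any $F\ge0$ and any $j$, correlated exploration gives $\E_{x\sim\nu}F(y_j,x_{-j})\le C\,\E_\nu F$. Iterating, $\E_{x\sim\nu}f(y_T,x_{-T})^2\le C^{|T|}\E_\nu f^2$ for every set $T$ of agents. Apply~\eqref{eq:mobius} to $g$ and take the $L^2(\nu)$ norm in $x$. The triangle inequality gives
\[
\frac{|f(y)|}{\sqrt{\E_\nu f^2}}\le\sum_{U\not\ni i,\ |U|<K}\ \sum_{T\subseteq U}C^{(|T|+1)/2}
=\sqrt C\sum_{l<K}\binom{N-1}{l}(1+\sqrt C)^l\le\sqrt C\,(2N\sqrt C)^{K-1}.
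\]
Squaring proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:shift}(c)}

Consider the following \emph{steering game} for a function $f$ of $R$ coordinates, each ranging over a finite set. The coordinates are set in order. Before each one, a controller who has seen the earlier values either seizes the coordinate and sets it, or leaves it to an adversary.

\begin{lemma}[Steering]\label{lem:steer}
Let $J\ge1$ be an integer, let $R<2^J$, and put $\beta_d=(2J+4)^d$. If $f$ has degree at most $d$, the controller has a deterministic strategy that seizes at most $\beta_d$ coordinates and guarantees $|f(y)|\ge4^{-\beta_dR}\|f\|_\infty$.
\end{lemma}

\begin{proof}
We use induction on $d$. The claim is trivial for constant $f$, so assume that $f$ is not constant and write $\beta=\beta_{d-1}\ge1$. Choose a reference value $0$ for each coordinate, and set
\[
g_0=f(0),\qquad g_u(y)=f(y_{\le u},0)-f(y_{<u},0)\quad(1\le u\le R).
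\]
Then $f=\sum_{u=0}^Rg_u$. For $u\ge1$, only summands of $f$ that involve coordinate $u$ contribute to $g_u$. Hence, for fixed $y_u$, the function $g_u$ has degree at most $d-1$ in $y_{<u}$.

At \emph{time} $t\in\{0,\dots,R\}$, the coordinates smaller than $t$ have been set. For $u\ge t$, let $G_t(u)$ be the maximum of $|g_u|$ over all completions. It can only decrease as $t$ grows.

\emph{The strategy.} Let $t_0=0$ and $\gamma_l=1+2\beta(J-l)$. In phase $l=0,1,\dots$, choose
\[
t_{l+1}\in\arg\max_{u\ge t_l}\ 4^{\gamma_lu}\,G_{t_l}(u),\qquad s_l=t_{l+1}-t_l .
\]
If $s_l=0$, stop. Otherwise, fix the last argument of $g_{t_{l+1}}$ at its value in a maximizing completion. Apply the induction hypothesis to the resulting function of the at most $s_l$ unset coordinates before $t_{l+1}$. This seizes at most $\beta$ coordinates and ensures
\begin{equation}\label{eq:steer}
G_{t_{l+1}}(t_{l+1})\ge4^{-\beta s_l}\,G_{t_l}(t_{l+1}).
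\end{equation}
Since $f\ne0$, the numbers $G_{t_l}(t_{l+1})$ are positive, by induction on $l$.

\emph{The phases shrink.} Use, in order,~\eqref{eq:steer}, the choice of $t_{l+2}$, monotonicity in time, and the choice of $t_{l+1}$:
\begin{align*}
4^{-\beta s_l}G_{t_l}(t_{l+1})&\le G_{t_{l+1}}(t_{l+1})\le4^{\gamma_{l+1}s_{l+1}}G_{t_{l+1}}(t_{l+2})\\
&\le4^{\gamma_{l+1}s_{l+1}}G_{t_l}(t_{l+2})\le4^{(\gamma_{l+1}-\gamma_l)s_{l+1}}G_{t_l}(t_{l+1}).
\end{align*}
As $\gamma_l-\gamma_{l+1}=2\beta$, we get $s_{l+1}\le s_l/2$. Since $s_0<2^J$, the strategy stops in a phase $l\le J$, at some time $t$. In that phase $\gamma_l\ge1$.

\emph{The last move.} The stopping rule gives $G_t(u)\le4^{t-u}G_t(t)$ for $u>t$. So $\sum_{u>t}|g_u(y)|\le G_t(t)/3$ for every completion $y$. If $t\ge1$, seize coordinate $t$. One of the reference value and the maximizer of $|g_t|$ makes $|f(y_{\le t},0)|\ge G_t(t)/2$, and we choose it. If $t=0$, this inequality already holds. Since $f(y)=f(y_{\le t},0)+\sum_{u>t}g_u(y)$, we end with $|f(y)|\ge G_t(t)/6$.

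\emph{Accounting.} The choice of $t_1$ gives $G_0(t_1)\ge4^{-\gamma_0s_0}\max_uG_0(u)\ge4^{-\gamma_0s_0}\|f\|_\infty/(R+1)$. Later choices give $G_{t_l}(t_{l+1})\ge4^{-\gamma_0s_l}G_{t_l}(t_l)$. Together with~\eqref{eq:steer} and $\sum_ls_l\le R$, this yields
\[
|f(y)|\ge\frac{4^{-(\beta+\gamma_0)R}}{6(R+1)}\,\|f\|_\infty\ge4^{-(\beta+\gamma_0+2)R}\,\|f\|_\infty .
\]
Here $\beta+\gamma_0+2=(2J+1)\beta+3\le\beta_d$. At most $J\beta+1\le\beta_d$ coordinates are seized.
\end{proof}

To prove (c), split the agents into $R\le k$ consecutive blocks of size at most $k$, and treat each block as one coordinate. Any $f\in\Rc_i$ has degree at most $K$ in these coordinates. Apply Lemma~\ref{lem:steer} with $J=\lfloor\log_2k\rfloor+1$. Let $\nu'$ be the law of the play when the adversary draws each unseized block from its conditional law under $\nu$, given the past. Under $\nu$, a block takes any prescribed value with conditional probability at least $C^{-k}$. Hence $\nu\ge C^{-k\beta_K}\nu'$ pointwise, and
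\[
\E_\nu f^2\ge C^{-k\beta_K}\,\E_{\nu'}f^2\ge(16C)^{-k\beta_K}\|f\|_\infty^2 .
\]
Since $\beta_K\le(2\log_2k+6)^K$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lem:critic}}

Let $n_\ell$ be the total number of updates at level $\ell$, and let $c^\ell$ denote the final array. Set $n_{L+1}=0$ and $c^{L+1}=0$.

\paragraph{Progress per update.} On $\R^{\Oc}$ we have $\|x\|_\infty^2\le\|x\|_p^2\le3\|x\|_\infty^2$. By Lemma~\ref{lem:facts}(ii), for admissible $u$, any array $c$ and any real $\eta$,
\[
\Phi_\ell(c+\eta u)\le\Phi_\ell(c)+\eta\langle\nabla\Phi_\ell(c),u\rangle+\kappa\eta^2/2 .
\]
So each update raises $Y_\ell(c)-Y_{\ell-1}(c)-\Phi_\ell(c)$ by at least $\tau^2/(2\kappa)=8\lambda$. Therefore
\begin{equation}\label{eq:progress}
8\lambda n_\ell\le Y_\ell(c^\ell)-Y_{\ell-1}(c^\ell)-\Phi_\ell(c^\ell).
\end{equation}
For any array $c$, each of the at most $2m$ samples involved contributes at most $\|c_k\|_\infty-\frac12\|c_k\|_\infty^2\le\frac12$ to the right side. Hence every check terminates, $n_\ell\le m/8$, and there are at most $M$ updates.

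\paragraph{Leakage from one batch.} Write $\xi_b=Y_b-\theta_b$. For a fixed array $c$, Hoeffding's lemma gives $\E\exp(\pm\xi_b(c)-\Psi_b(c))\le1$. So
\begin{equation}\label{eq:tail}
\Pr\big(\pm\xi_b(c)-\Psi_b(c)>x\big)\le e^{-x}.
\end{equation}
Fix $b$, and condition on the other batches and on the outside randomness. Batch $b$ is read only by levels $b$ and $b+1$. Its \emph{record} is the list of updates at these levels, each given by its query number, level and sign. There are at most $(4q)^n$ records of length $n$.

Under our conditioning, the record determines the whole run. Indeed, each query is determined by the earlier states, levels $b$ and $b+1$ follow the record, and the other levels read only fixed data. Each record that can occur thus determines fixed final arrays. Apply~\eqref{eq:tail} to them with $x=(n+1)\lambda$, and take a union bound over records and over $b$. Except with probability $2L\sum_{n\ge0}(4q)^ne^{-(n+1)\lambda}\le\delta'/2$, for all $b$,
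\begin{equation}\label{eq:leak}
\max\big\{\xi_b(c^b)-\Psi_b(c^b),\ -\xi_b(c^{b+1})-\Psi_b(c^{b+1})\big\}\le\lambda(n_b+n_{b+1}+1).
\end{equation}

\paragraph{Geometric decay.} Let $2\le\ell\le L$. The array $c^\ell$ is a linear combination of admissible queries, so $\theta_\ell(c^\ell)=\theta_{\ell-1}(c^\ell)$. We may therefore replace $Y$ by $\xi$ in~\eqref{eq:progress}. Applying~\eqref{eq:leak} with $b=\ell$ and $b=\ell-1$ gives
\[
8n_\ell\le n_{\ell-1}+2n_\ell+n_{\ell+1}+2 .
\]
If $n_\ell\ge1$, this implies $4n_\ell\le n_{\ell-1}+n_{\ell+1}$, which is also true if $n_\ell=0$. Downward induction from $n_{L+1}=0$ gives $3n_\ell\le n_{\ell-1}$. Thus $n_L\le3^{1-L}m/8<1$, and the record of batch $L$ is empty.

\paragraph{Putting the pieces together.} Condition on everything except batch $L$. If the empty record can occur, it determines at most $q$ fixed queries. By Hoeffding's inequality, they all satisfy $|\xi_L(u)|\le\omega\sqrt{2\lambda}\le\tau$, except with probability $2qe^{-\lambda}\le\delta'/2$. On the event~\eqref{eq:leak}, these are the queries actually asked. After $u$ is checked, each of its $L$ residuals is at most $\tau$ in absolute value, and they sum to $Y_L(u)-\widehat Y(u)$. Hence $|\widehat Y(u)-\theta(u)|\le(L+1)\tau$. \qed

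\subsection{Analysis of Algorithm~\ref{alg}}

We include the shared critic of Section~\ref{sec:mg}. Theorem~\ref{thm:upper} is the case $H=S=1$ of the next lemma.

\begin{lemma}\label{lem:stage}
In the setting of Theorem~\ref{thm:upper}, let each sample also contain $s'\sim P(\cdot\mid a)$ in $\Sc$, independent of the rewards given $a$. Let each $P(s'\mid\cdot)$ have degree at most $K-1$. Fix $v_i:\Sc\to[0,H-1]$ and put $Q_i=r_i+\sum_{s'}P(s'\mid\cdot)v_i(s')$. With probability at least $1-\delta$, the gap of the output $\pi$ in the game $(Q_i)$, and the error of each estimate of $\E_\pi Q_i$, are
\[
\lesssim H\sqrt{\Gamma\iota^4\log(2S)/M}.
\]
\end{lemma}

\begin{proof}
We may assume that $M\ge c_0\Gamma\iota^4$ for a large absolute constant $c_0$. Otherwise any product policy and any value estimate in $[0,H]$ satisfy the bound.

\emph{Admissibility.} Let $\Sigma_i=\E_\nu[\phi_i\phi_i^\top]$. The definition of $\Gamma_K(\nu)$ gives $\phi_i(a)^\top\Sigma_i^{-1}\phi_i(a)\le\Gamma$ for all $a$. Averaging over $\nu$ shows that $A\le\dim\Rc_i\le\Gamma\le M$. By Lemma~\ref{lem:facts}(iii), $\widehat\Sigma_{i,\ell}\succeq\Sigma_i/2$ for all $i$ and $\ell$, except with probability $NLMe^{-m/(8\Gamma)}\le\delta/2$. Condition on logged actions for which this holds. By~\eqref{eq:weights}, for every $\mu$, every $\ell$ and every $f\in\Rc_i$,
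\[
\sum_{k\in B_\ell}w_{i,k}(\mu)f(a^k)=\E_\mu f,\qquad
\sum_{k\in B_\ell}w_{i,k}(\mu)^2=\tfrac1m\E_\mu[\phi_i]^\top\widehat\Sigma_{i,\ell}^{-1}\E_\mu[\phi_i]\le\omega^2 .
\]
Both $r_i$ and $Q_i-r_i$ lie in $\Rc_i$. So the two queries of $(i,\mu)$ are admissible, with means $\E_\mu r_i$ and $\E_\mu[Q_i-r_i]/H$.

\emph{Accuracy.} Each of the $N+1$ critics makes at most $M$ updates, regardless of the number of queries. So either version has at most $(N+1)M+1\le3NM$ rounds, and each critic checks at most $q$ queries. Given the logged actions, different critics have independent outcomes. For each critic, the outcomes of the others thus count as outside randomness, and Lemma~\ref{lem:critic} applies. With probability at least $1-\delta/2$, every pair $(i,\mu)$ satisfies, immediately after it is checked,
\[
|\hQ_i(\mu)-\E_\mu Q_i|\le\Delta,\qquad\text{where }\Delta\lesssim H\sqrt{\Gamma\iota^4\log(2S)/M}.
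\]

\emph{Nash version.} In the last round the surrogate does not change. It is therefore $\Delta$-accurate at every $b\times\pi_{-i}$ and, by linearity, at $\pi$. The gap is at most $M^{-1/2}+2\Delta$ and the value error is at most $\Delta$.

\emph{Correlated version.} Every payoff given to a learner is $\Delta$-accurate. By Lemma~\ref{lem:facts}(iv), the CE gap is at most $2\Delta+O(H\sqrt{A\log A/M})$, and the value error is at most $\Delta$. Since $A\le\Gamma$, the claim follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:bench}}

The upper bounds in Theorem~\ref{thm:main}(b) follow from Theorems~\ref{thm:shift} and~\ref{thm:upper}. For (c), every marginal of $\nu$ is at least $1/C$ under each condition, so $\Gamma_1(\nu)\le C$. It suffices to prove the lower bounds for CCE. The next lemma gives (b) with $d=K-1$. It gives (a) by taking $d$ arbitrarily large and $\eps=\eps_0$.

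\begin{lemma}\label{lem:lower}
Let $\Fc$ be closed under random matching and contain a function $f$ of degree exactly $d\ge1$. There are $c,\eps_0,N_0>0$, depending only on $f$ and $C>A$, with the following property. For $\eps\le\eps_0$ and $N\ge N_0$, the quantity $\eps^2M^\star(N,\eps)$ for CCE is at least $cN^d$, $cN^{2d}$ and $ce^{c\sqrt N}$ under independent, correlated and sequential exploration, respectively.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:lower}}

\paragraph{Two matchings.} Let $f\in\Fc_n$. After renaming its arguments, there are $x,y$ with $\partial_{[d]}f(x,y)\ne0$. This is the only property of $d$ that we use. By exchanging $x_1$ and $y_1$ if needed, we may assume that $\rho:=2^{1-d}\partial_{[d]}f(x,y)>0$. Extend $f$ multilinearly to vectors in $\R^{\Ac}$ by $F(p_1,\dots,p_n)=\sum_zf(z)\prod_bp_b(z_b)$. Then $|F|\le\prod_b\|p_b\|_1$.

Among agents $2,\dots,N$, choose disjoint groups $G_1,\dots,G_n,G_1',\dots,G_d'$, each of size $m=\lfloor(N-1)/(n+d)\rfloor$. Fix a probability vector $(w_1,\dots,w_m)$. For a joint action $a$, let $p_b$ and $p_b'$ be the $w$-weighted empirical distributions of the actions in $G_b$ and $G_b'$.

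For $T\subseteq[d]$, let $F_T(a)$ be $F(p_1,\dots,p_n)$ with $p_b$ replaced by $p_b'$ for $b\in T$. This is a random matching of $f$ that draws one partner from each of $n$ groups. Let $F_+$ and $F_-$ be the averages of $F_T$ over the sets $T$ with $d-|T|$ even and odd, respectively. By multilinearity,
\[
g:=F_+-F_-=2^{1-d}F(p_1'-p_1,\dots,p_d'-p_d,p_{d+1},\dots,p_n),
\]
and hence
\begin{equation}\label{eq:gsmall}
|g|\le\min\Big\{1,\ \prod_{b\le d}\|p_b'-p_b\|_1\Big\}.
\end{equation}
Let $a^\star$ be a joint action in which all of $G_b$ plays $x_b$ and all of $G_b'$ plays $y_b$. Then $g(a^\star)=\rho$.

\paragraph{Two games.} Let $\eps\le\eps_0:=\rho/(12n)$ and $\alpha=12\eps/\rho\le1$. Let $\chi:\Ac\to\{\pm1\}$ take both values. Each agent $j\ge2$ receives $\mathbf 1\{a_j=a_j^\star\}$. Agent $1$ receives a Bernoulli reward with mean
\[
r_1^\pm(a)=\tfrac14+\tfrac14\big(F_+(a)+F_-(a)\big)\pm\tfrac\alpha4\,\chi(a_1)\,g(a).
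\]
For fixed $a_1$, this is the average of the constant $1/2$ and a convex combination of $F_+$ and $F_-$. So both games are $\Fc$-games, and $r_1^\pm\in[1/4,3/4]$.

Suppose that $\pi$ is an $\eps$-CCE of both games. Then $\pi(a_j\ne a_j^\star)\le\eps$ for $j\ge2$. A union bound over the $n$ partners gives $\E_\pi|F_T(a)-F_T(a^\star)|\le n\eps$, so $\E_\pi g\ge\rho-2n\eps\ge\rho/2$. Let agent $1$ deviate to an action with $\chi=1$ in game $+$, and to one with $\chi=-1$ in game $-$. The two gains sum to
\[
\tfrac\alpha4\E_\pi[(1-\chi)g]+\tfrac\alpha4\E_\pi[(1+\chi)g]=\tfrac\alpha2\E_\pi g\ge3\eps ,
\]
which is a contradiction. Lemma~\ref{lem:twopoint} now shows that any successful algorithm needs
\begin{equation}\label{eq:master}
M\ge\frac{\rho^2}{384\,\eps^2\,\E_\nu[g^2]} .
\end{equation}
It remains to choose $w$ and $\nu$ so that $\E_\nu[g^2]$ is small.

\paragraph{Independent exploration.} Take $w$ and $\nu$ uniform. The factors in~\eqref{eq:gsmall} are independent, and $\E\|p_b'-p_b\|_1^2\le A\,\E\|p_b'-p_b\|_2^2\le2A/m$. So $\E_\nu g^2\le(2A/m)^d$.

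\paragraph{Correlated exploration.} Take $w$ uniform, and let $Z_b=m(p_b'-p_b)\in\mathbb Z^{\Ac}$. Define
\[
\nu(a)\propto\exp\Big(-\vartheta\sum_{b\le d}\|Z_b\|_1\Big),\qquad\vartheta=\tfrac12\log(C/A)>0 .
\]
Changing one action changes the exponent by at most $2\vartheta$, so $\nu(a_j\mid a_{-j})\ge1/C$. Under the uniform distribution, $Z_b$ is a difference of two i.i.d.\ vectors. By Cauchy--Schwarz, its most likely value is then $0$. It follows that $\nu(Z_b=z)\le e^{-\vartheta\|z\|_1}$, and
\[
\E_\nu\|Z_b\|_1^2\le c_1:=\sum_{z\in\mathbb Z^{\Ac}}\|z\|_1^2\,e^{-\vartheta\|z\|_1}<\infty .
\]
The $Z_b$ are independent under $\nu$, so $\E_\nu g^2\le(c_1/m^2)^d$.

\paragraph{Sequential exploration.} A nonconstant $f$ has a nonzero first difference, so we may use the construction with $d=1$. Let $\eta=m^{-1/2}\le1/2$ and $w_t\propto(1-\eta)^t$. Choose $G_1$ and $G_1'$ so that their $t$th members both move before their $(t+1)$st members. Call the actions of the $t$th members $b_t$ and $b_t'$, and let $\zeta_t=\mathbf e_{b_t'}-\mathbf e_{b_t}\in\R^{\Ac}$. Define
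\[
X_0=0,\qquad X_t=X_{t-1}/(1-\eta)+\zeta_t,\qquad\text{so that}\qquad p_1'-p_1=w_mX_m .
\]
Each of the two $t$th members independently plays uniformly with probability $A/C$. Otherwise $b_t'$ is a smallest coordinate of $X_{t-1}$, and $b_t$ is a largest one. All other agents play uniformly. This $\nu$ has sequential exploration.

We use a drift argument in the style of \citet{hajek}. Norms without a subscript are Euclidean. Let $\gamma=(1-A/C)/\sqrt A\in(0,1)$. The coordinates of $X_{t-1}$ sum to zero, so given the past, $\E\langle X_{t-1},\zeta_t\rangle\le-\gamma\|X_{t-1}\|$. Since $\|\zeta_t\|^2\le2$, for $X_{t-1}\ne0$ we have
\[
\|X_t\|-\|X_{t-1}\|\le\frac{\langle X_{t-1},\zeta_t\rangle+1}{\|X_{t-1}\|}+2\eta\|X_{t-1}\| .
\]
Stop the process when $\|X_t\|$ first exceeds $\Lambda=\gamma/(8\eta)$. Up to that time, the increments of $\|X_t\|$ lie in $[-2,2]$. There are two cases.
\begin{itemize}
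\item If $4/\gamma\le\|X_{t-1}\|\le\Lambda$, the increment has conditional mean at most $-\gamma/2$. By Hoeffding's lemma, $e^{\gamma\|X_t\|/4}$ does not increase in conditional expectation.
\item If $\|X_{t-1}\|<4/\gamma$, then $e^{\gamma\|X_t\|/4}\le e^{3/2}<5$.
\end{itemize}
So the stopped process has $\E e^{\gamma\|X_t\|/4}\le1+5t$. It is stopped by time $m$ with probability at most $(1+5m)e^{-\gamma^2\sqrt m/32}$. If it is not stopped, then $\|p_1'-p_1\|_1\le\sqrt A\,\Lambda(1-\eta)^{m-1}$. By~\eqref{eq:gsmall}, $\E_\nu g^2\le e^{-c\sqrt N}$ for some $c>0$ and all large $N$.

Substituting the three bounds into~\eqref{eq:master} proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

Choose disjoint groups $G_1,\dots,G_{K-1}$ among agents $2,\dots,N$, each of size $m=\lfloor(N-1)/(K-1)\rfloor$. Let $\bar a_b$ be the average action in $G_b$. Agent $1$ has Bernoulli rewards.

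(a) Let $\Ac=\{0,1\}$ and $\nu_j(1)=1/C$. Put $g_b=(C\bar a_b-1)/(C-1)\in[-1,1]$ and $g=\prod_bg_b$. Let $r_j=a_j$ for $j\ge2$, and $r_1^\pm=\frac12\pm5\eps a_1g$. In any $\eps$-CCE $\pi$,
\[
\E_\pi g\ge1-\sum_b\E_\pi[1-g_b]\ge1-2K\eps\ge\tfrac12 .
\]
Agent $1$'s gains from deviating to $1$ in game $+$ and to $0$ in game $-$ sum to $5\eps\,\E_\pi g>2\eps$. So the games have no common $\eps$-CCE. Since $\E_\nu[(a_1g)^2]=C^{-1}((C-1)m)^{1-K}$, Lemma~\ref{lem:twopoint} gives the claim.

(b) Let $\Ac=\{\pm1\}$, and draw $x$ uniformly from $\{\pm1\}^m$. Let $r_j=0$ for $j\ge2$, and
\[
r_1(a)=\frac12+4\eps\,\frac{\langle x,a_{G_1}\rangle}{m}\prod_{b\ge2}\bar a_b .
\]
If $\|\widehat r_1-r_1\|_\infty\le\eps$, a maximizer $\widehat a$ of $\widehat r_1$ has $|\langle x,\widehat a_{G_1}\rangle|\ge m/2$. If the data came from $r_1\equiv1/2$ instead, this event would have probability at most $2e^{-m/8}$. The KL divergence from the first joint law of $x$ and the data to the second is at most $64M\eps^2m^{1-K}$. By data processing, it is at least $\frac34(m/8-\log2)-\log2$. Hence $M\gtrsim m^K/\eps^2$ for large $m$. \qed

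\section{Proofs in Section~\ref{sec:mg}}

\subsection{Proof of Theorem~\ref{thm:mg}}

Let $M_{h,s}$ be the number of samples at $(h,s)$. By a Chernoff bound, with probability at least $1-\delta/2$, we have $M_{h,s}\ge M\sigma_h(s)/2$ whenever $M\sigma_h(s)\ge8\iota$.

The functions $\hV_{i,h+1}$ depend only on the computation at later steps. Condition on them and on the logged states at step $h$, and apply Lemma~\ref{lem:stage} with $v_i=\hV_{i,h+1}$. Let $e_h(s)\le H$ be the maximum of the stage gap and the value errors at $(h,s)$. With overall probability at least $1-\delta$,
\[
\sigma_h(s)\,e_h(s)^2\lesssim H^2\Gamma\iota^5/M\qquad\text{for all }h,s .
\]
For states with $M\sigma_h(s)<8\iota$, this follows from $e_h(s)\le H$. By Assumption~\ref{ass:cover} and Jensen's inequality, under every joint policy,
\begin{equation}\label{eq:avg}
\E\sum_he_h(s_h)\le\sum_h\Big(C_{\mathsf S}\sum_s\sigma_h(s)e_h(s)^2\Big)^{1/2}\lesssim H^2\sqrt{SC_{\mathsf S}\Gamma\iota^5/M}.
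\end{equation}

The output policy draws a fresh recommendation at each step. Given the history up to $s_h$, consider the conditional mean of
\[
r_{i,h}(s_h,a_h)+\hV_{i,h+1}(s_{h+1})-\hV_{i,h}(s_h).
\]
It is at least $-e_h(s_h)$ if all agents comply, and at most $2e_h(s_h)$ under any deviation of agent $i$. Summing over $h$, the value terms telescope. So agent $i$'s gain is at most three times the bound in~\eqref{eq:avg}. \qed

\subsection{Proof of Theorem~\ref{thm:dec}}

\paragraph{Transitions.} Estimate each local kernel by its empirical frequencies. Every local pair has marginal probability at least $1/C$. By standard multinomial concentration, with probability at least $1-\delta/2$ all rows have total variation error $\lesssim\sqrt{CS\iota/M}$. Then, for every local policy and every step, the true and estimated laws $d_j$ and $\widehat d_j$ of $z_j$ are within total variation $\eta\lesssim H\sqrt{CS\iota/M}$. We may assume that $\eta<1$.

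Write $d_j=(1-\eta)\mu_j+\eta\alpha_j$ and $\widehat d_j=(1-\eta)\mu_j+\eta\beta_j$ with probability vectors $\mu_j,\alpha_j,\beta_j$. The mean of $r_{i,h}$ under $\prod_j((1-t)\mu_j+t\alpha_j)$ is a polynomial in $t$ of degree at most $K$ that maps $[0,1]$ into $[0,1]$. By Lemma~\ref{lem:facts}(v), it changes by at most $K^2\eta$ between $t=0$ and $t=\eta$. The same holds with $\beta_j$. So using the estimated kernels changes the value of every product of local policies by at most $2HK^2\eta$.

\paragraph{Rewards.} Condition on all logged states, actions and next states, and attach a critic to the rewards of each pair $(i,h)$. In the surrogate game, each agent chooses an occupancy measure under its estimated kernel. These form a polytope, and the payoffs are continuous and affine in the agent's own choice. So an NE exists, and it is realized by local Markov policies.

Run the Nash loop of Algorithm~\ref{alg}. In each round, check $z_i\times\prod_{j\ne i}\widehat d_{j,h}$ with critic $(i,h)$, for all $i$, $h$ and $z_i$. There are at most $NHM+1$ rounds, so we take $q=SA(NHM+1)$ and $\delta'=\delta/(4NH)$. As in the proof of Lemma~\ref{lem:stage}, with probability at least $1-\delta/2$ all checks of the last round are accurate to within $\Delta\lesssim\sqrt{\Gamma\iota^4/M}$.

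At each step, the reward of any unilateral local deviation is a convex combination of checked quantities. Hence the gap under the estimated kernels is at most $M^{-1/2}+2H\Delta$. The true gap exceeds this by at most $4HK^2\eta$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Standard Facts]\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Hoeffding's lemma.)} If $X$ lies in an interval of length $b$, then $\E e^{t(X-\E X)}\le e^{t^2b^2/8}$ for all real $t$.
\item[(ii)] \emph{\citep{dumbgen}} For $p\ge2$, the function $F=\frac12\|\cdot\|_p^2$ satisfies $F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\frac{p-1}2\|y\|_p^2$.
\item[(iii)] \emph{\citep{tropp}} Let $x_1,\dots,x_m\in\R^D$ be i.i.d.\ with $\Sigma=\E x_kx_k^\top\succ0$ and $x_k^\top\Sigma^{-1}x_k\le\Gamma$. Then $\frac1m\sum_kx_kx_k^\top\succeq\Sigma/2$, except with probability at most $De^{-m/(8\Gamma)}$.
\item[(iv)] \emph{\citep{bm}} There is an efficient deterministic learner that outputs distributions over $A$ actions and has swap regret $O(H\sqrt{TA\log A})$ on every sequence of $T$ payoff vectors in $[0,H]^A$.
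\item[(v)] \emph{(A.~A.~Markov's inequality.)} A polynomial of degree at most $K$ that maps $[0,1]$ into $[0,1]$ is $K^2$-Lipschitz on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:twopoint}
Let two games differ only in the Bernoulli reward of agent $1$, with means $r_1^\pm\in[1/4,3/4]$, and let them have no common $\eps$-CCE. An algorithm that finds an $\eps$-CCE with probability $3/4$ in both needs $M\ge3/\big(32\,\E_\nu[(r_1^+-r_1^-)^2]\big)$.
\end{lemma}

\begin{proof}
The two laws of the data must have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. Bounding KL by the $\chi^2$ divergence for each Bernoulli reward shows that it is at most $\frac{16}3M\,\E_\nu[(r_1^+-r_1^-)^2]$.
\end{proof}

\end{document}
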